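\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{A projection algorithm with the optimal rate of convergence for best generalised rational approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D\'iaz Mill\'an, Sukhorukova and Ugon proposed a projection algorithm for Chebyshev approximation by ratios of linear forms, with a convergence theorem that gives no rate. We construct a projection algorithm whose iterates converge to a best approximation whenever one exists, and whose excess error after $k$ convex subproblems is $\exp(-\Omega(k\log k+k^2/d))$. Here $d$ is the number of basis functions in the denominator. The data need only be continuous: no Haar condition, normality or uniqueness is assumed. Thus $O(\sqrt{d\log(1/\eps)})$ subproblems give accuracy $\eps$, whereas bisection uses order $\log(1/\eps)$. We prove a matching lower bound, in both $k$ and $d$, for deterministic methods based on linearised subproblems and function samples. For discrete or subanalytic data the same algorithm converges doubly exponentially.
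\end{abstract}

\section{Introduction}

Let $I$ be a compact subset of a Euclidean space, and let $f:I\to\RR$, $g:I\to\RR^{n+1}$ and $h:I\to\RR^{m+1}$ be continuous. For $x=(a,b)$ write $p_a(t)=\langle a,g(t)\rangle$ and $q_b(t)=\langle b,h(t)\rangle$. The generalised rational approximation problem of Cheney and Loeb \cite{CL64} is
\begin{equation}\label{problem}
\min_{x\in C}\Psi(x),\qquad \Psi(x)=\max_{t\in I}\left|f(t)-\frac{p_a(t)}{q_b(t)}\right|,
\end{equation}
where $C=\RR^{n+1}\times D$ and $D=\{b:q_b\ge1\text{ on }I\}$ is assumed to be nonempty. We write $E$ for the infimum, $S^*$ for the set of minimisers, and $d=m+1$.

D\'iaz Mill\'an, Sukhorukova and Ugon \cite{DSU} showed that $\Psi$ is pseudo-convex and treated \eqref{problem} by a projection method. Their convergence theorem \cite[Theorem~4]{DSU} states that the iterates tend to a solution, presupposing that there is one. It gives no estimate of the speed.

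Rates are known for methods that solve linearised subproblems. Bisection on the level \cite{DPSU} uses order $\log(1/\eps)$ of them to reach accuracy $\eps$. The differential correction algorithm converges quadratically for nondegenerate classical problems \cite{BPR}, and superlinearly for generalised problems with a unique solution \cite{CP}. Hettich and Zencke \cite{HZ} and Gugat \cite{G2} obtained superlinear convergence for approximation with constrained denominators. In generalised fractional programming, Gugat \cite{G3} gave a method that is always superlinear, and Borde and Crouzeix \cite{BC} obtained order $(1+\sqrt5)/2$ under regularity conditions. These superlinear results are asymptotic. For a single ratio, minimax rates in a parametric oracle model are determined in \cite{Root}. For \eqref{problem} with arbitrary continuous data, we know of no earlier uniform bound of order $o(\log(1/\eps))$ on the number of subproblems.

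In this paper we find the optimal worst-case rate. Our algorithm solves at most six convex programs per iteration and needs no problem constants. If $S^*\neq\emptyset$, its iterates converge to a point of $S^*$, and
\begin{equation}\label{rate}
\Psi(x^k)-E\le\Psi(x^0)\exp\left(-\frac1{6000}\Big(k\log k+\frac{k^2}{d}\Big)\right)
\end{equation}
from an explicit index on. Up to the constant in the exponent, no deterministic method can do better, even if each query reveals a whole linearised problem and a sample of $f$. If $I$ is finite or the data are subanalytic, our algorithm needs only $O(\log\log(1/\eps))$ iterations, again without a nondegeneracy assumption. Throughout, we count exactly solved subproblems, which are semi-infinite when $I$ is infinite. We make no claim about arithmetic complexity, and the constants are not optimised.

Several ingredients are borrowed. The local subproblem is that of differential correction, and two-sided bounds on the denominator were used to bracket the optimal value in \cite{G1}. We use Fej\'er convergence as in \cite{DSU}, the inscribed ellipsoid method \cite{TKE,Kh}, and a radius update modelled on quadratic interval refinement \cite{Ab}. The lower bound is a resisting oracle argument in the tradition of \cite{NY}. What drives the upper bound is a dichotomy: two subproblems either multiply the length of a bracket for $E$ by a prescribed factor $\rho$, or exclude a ball of denominators whose radius is proportional to $\rho$.

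Section~\ref{sec:pre} fixes notation and Section~\ref{sec:local} proves the dichotomy. Section~\ref{sec:alg} contains the algorithm and its convergence analysis. The lower bound is proved in Section~\ref{sec:lower}, and Section~\ref{sec:end} concludes.

\section{Preliminary results}\label{sec:pre}

Norms are Euclidean, $\BB(c,r)$ is a closed ball, and $P_K$ is the projection onto a nonempty closed convex set $K$. Put $H=\max_{t\in I}\|h(t)\|$.

\begin{fact}\label{proj}
If $z=P_K(c)$ and $y\in K$, then $\langle z-c,y-z\rangle\ge0$. Hence $\|z-y\|^2+\|z-c\|^2\le\|c-y\|^2$.
\end{fact}

For a convex body $\Omega\subset\RR^d$, let $V(\Omega)$ be the volume of its largest inscribed ellipsoid. The functional $V$ is monotone under inclusion, and a homothety of ratio $s$ multiplies it by $s^d$.

\begin{fact}[Khachiyan \cite{Kh}]\label{cut}
If $G$ is a closed half-space whose boundary passes through the centre of the largest ellipsoid inscribed in $\Omega$, then $V(\Omega\cap G)\le0.845\,V(\Omega)\le e^{-1/6}V(\Omega)$.
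\end{fact}

\begin{definition}
The \emph{linearised deviation} with level $\lambda\in\RR$ and continuous weight $w>0$ is the convex function
\begin{equation}\label{model}
M_{\lambda,w}(x)=\max_{t\in I}\frac{|f(t)q_b(t)-p_a(t)|-\lambda q_b(t)}{w(t)}.
\end{equation}
We also put $L(\lambda)=\{x\in C:\Psi(x)\le\lambda\}$ and $B(\lambda)=\{b:(a,b)\in L(\lambda)\text{ for some }a\}$.
\end{definition}

The set $L(\lambda)=\{x\in C:M_{\lambda,w}(x)\le0\}$ is closed and convex. So is $B(\lambda)$. Indeed, if $(a^j,b^j)\in L(\lambda)$ and $b^j$ converges, then the functions $p_{a^j}$ are bounded in a finite-dimensional space and have a uniformly convergent subsequence.

\section{Approximation with a nearly fixed denominator}\label{sec:local}

We call $[l,u]$ a \emph{bracket} if $l\le E$ and $L(u)\ne\emptyset$. The following procedure solves a linear program near a given denominator and uses the result to choose a level for a global test.

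\begin{framed}
\noindent\textbf{Procedure Refine$(c,\rho)$.} The input is $c\in D$, $\rho\in(0,1)$ and the current bracket $[l,u]$, with $l<u$.
\begin{enumerate}
\item With $r=\rho/3$, compute
\[
\delta=\max\Big\{0,\,-\min\big\{M_{u,q_c}(a,b):|q_b-q_c|\le rq_c\text{ on }I\big\}\Big\}.
\]
Set $u^+=u-\delta/(1+r)$ and $\lambda=u^+-\rho(u-l)$.
\item If $B(\lambda)=\emptyset$, replace the bracket by $[\lambda,u^+]$ and report \emph{success}. Otherwise replace it by $[l,\lambda]$, report \emph{failure} and return $z=P_{B(\lambda)}(c)$.
\end{enumerate}
\end{framed}

The minimum is attained, because the admissible functions $q_b$ form a compact set and the objective is coercive in the function $p_a$.

\begin{lemma}\label{dich}
Refine returns a bracket, and increases neither its upper end nor its length. A success multiplies the length by $\rho$. After a failure,
\begin{equation}\label{far}
\dist(c,B(\lambda))>\frac{\rho}{3H}.
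\end{equation}
\end{lemma}

\begin{proof}
If $\delta>0$, a minimiser in the first step satisfies
\[
|f-p_a/q_b|\le u-\delta q_c/q_b\le u^+\quad\text{on }I.
\]
A positive multiple of it lies in $C$, so $L(u^+)\ne\emptyset$. This also holds when $\delta=0$. As $B(\lambda)=\emptyset$ implies $\lambda\le E$, all assertions except \eqref{far} follow. Moreover $u^+\ge E\ge l$, which gives $\delta/(1+r)\le u-l$.

Now let $x\in C$ satisfy $|q_b-q_c|\le rq_c$ on $I$. Since $M_{u,q_c}(x)\ge-\delta$, there is $t\in I$ with
\[
\Psi(x)\ge u-\delta\frac{q_c(t)}{q_b(t)}\ge u-\frac{\delta}{1-r}
=u^+-\frac{2r}{1-r}\cdot\frac{\delta}{1+r}>u^+-3r(u-l)=\lambda.
\]
Hence for each $b\in B(\lambda)$ there is $t\in I$ with $H\|b-c\|\ge|q_b(t)-q_c(t)|>rq_c(t)\ge r$. Taking $b=z$ proves \eqref{far}.
\end{proof}

\section{The algorithm}\label{sec:alg}

We apply Refine at two centres, with one shared bracket. At the current iterate, a failure forces a long projection step. At the centre of a set that localises the optimal denominators, a failure gives a cutting plane. Neither can happen too often.

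\begin{framed}
\noindent\textbf{Algorithm R.}

\smallskip\noindent\textbf{Initialisation.} Take $x^0=(a^0,b^0)\in C$, the bracket $[0,\Psi(x^0)]$, $Q_1=D$ and $\rho_1=2^{-1/8}$. For $k=1,2,\dots$ perform the following steps.

\smallskip\noindent\textbf{Step 1.} Call Refine$(b^{k-1},\rho_k)$. After a success set $\rho_{k+1}=\rho_k^2$. After a failure set $\rho_{k+1}=\min\{\sqrt{\rho_k},(k+2)^{-1/8}\}$.

\smallskip\noindent\textbf{Step 2.} Put
\[
\sigma_k=e^{-k/(24d)},\qquad T_k=\frac1{H\sigma_k},\qquad \Omega_k=Q_k\cap\BB(b^0,T_k).
\]
Let $c^k$ be the centre of the largest ellipsoid inscribed in $\Omega_k$, and call Refine$(c^k,\sigma_k)$. After a success set $Q_{k+1}=Q_k$. After a failure with output $z^k$ set
\[
Q_{k+1}=\{b\in Q_k:\langle z^k-c^k,b-c^k\rangle\ge0\}.
\]

\noindent\textbf{Step 3.} Let $[l_k,u_k]$ be the current bracket, and set $x^k=(a^k,b^k)=P_{L(u_k)}(x^{k-1})$.

\smallskip\noindent\textbf{Stopping criterion.} If the bracket is ever a single point $u$, project the last iterate onto $L(u)=S^*$ and stop.
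\end{framed}

The convex set $D$ contains $b^0$ and has $2b^0$ as an interior point. Hence $\Omega_1$ is a convex body, and by induction so is every $\Omega_k$. An iteration solves at most six convex programs. One of them, the ellipsoid problem, does not involve $f$.

\subsection{Convergence}

Write $\Delta_k=u_k-l_k$, with $\Delta_0=\Psi(x^0)$. Then
\[
0\le\Psi(x^k)-E\le u_k-E\le\Delta_k,
\]
so the algorithm certifies its own accuracy. If it stops, we continue the sequences as constants. The estimates below are trivial when $\Delta_k=0$, so their proofs assume $\Delta_k>0$.

The sets $L(u_j)$ decrease. For $\bar x\in L(u_k)$, Fact~\ref{proj} therefore gives the Fej\'er inequality
\begin{equation}\label{fejer}
\|x^j-\bar x\|^2+\|x^j-x^{j-1}\|^2\le\|x^{j-1}-\bar x\|^2\qquad(1\le j\le k).
\end{equation}
For a comparison point $\bar x=(\bar a,\bar b)\in C$ we put
\[
\Lambda=2+H\|x^0-\bar x\|,\qquad \Lambda_b=2+H\|b^0-\bar b\|\le\Lambda.
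\]

\subsubsection{Analysis of Step 1}

\begin{proposition}\label{one}
If $\bar x\in L(u_k)$ and $k\ge400\Lambda^4$, then $\Delta_k\le\Delta_0\,k^{-k/80}$.
\end{proposition}

\begin{proof}
We consider only the calls in Step~1 of iterations $j\le k$. Let $s$ be the number of successes. Call a failure \emph{capped} if $\sqrt{\rho_j}>(j+2)^{-1/8}$.

After a failure with test level $\lambda$ we have $b^j\in B(\lambda)$. By \eqref{far}, a capped failure therefore gives
\[
\|x^j-x^{j-1}\|^2>\frac{\rho_j^2}{9H^2}>\frac1{9H^2\sqrt{k+2}}.
\]
Summing \eqref{fejer}, we find at most $9\Lambda^2\sqrt{k+2}\le k/2$ capped failures.

By induction $\rho_j\le(j+1)^{-1/8}$. Thus $\nu_j=8\log(1/\rho_j)/\log(j+1)$ satisfies $\nu_j\ge1=\nu_1$. We have $\nu_{j+1}\le2\nu_j$ after a success, $\nu_{j+1}\le\nu_j/2$ after an uncapped failure, and $\nu_{j+1}=1\le\nu_j$ after a capped failure. So there are at most $s$ uncapped failures, and $s\ge k/4$.

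The successes occur at distinct indices. Using $N!\ge N^{N/2}$ and $k\ge4^5$, we obtain
\[
\Delta_k/\Delta_0\le\big((s+1)!\big)^{-1/8}\le(k/4)^{-k/64}\le k^{-k/80}.\qedhere
\]
\end{proof}

\subsubsection{Analysis of Step 2}

\begin{proposition}\label{two}
If $\bar x\in L(u_k)$ and $k\ge280\,d\log\Lambda_b$, then $\Delta_k\le\Delta_0\,e^{-k^2/(768d)}$.
\end{proposition}

\begin{proof}
We consider only the calls in Step~2. If the call at $j\le k$ fails with test level $\lambda$, then $\lambda\ge u_k$ and $\bar b\in B(\lambda)$. Fact~\ref{proj} gives
\[
\langle z^j-c^j,\bar b-c^j\rangle\ge\|z^j-c^j\|^2.
\]
By \eqref{far}, the retained half-space therefore contains $\BB(\bar b,\sigma_k/(3H))$. In particular $\bar b\in Q_{k+1}$.

Let $R=\|b^0-\bar b\|$ and $j_0=\lceil24d\log(2\Lambda_b)\rceil$. Then $j_0\le k$ and $T_{j_0}\ge2R$. Put $\Omega_j'=Q_{j+1}\cap\BB(b^0,T_j)$. After a success $\Omega_j'=\Omega_j$, and after a failure $V(\Omega'_j)\le e^{-1/6}V(\Omega_j)$ by Fact~\ref{cut}.

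For $j_0\le j<k$, the homothety with centre $\bar b$ and ratio $\alpha=(T_j-R)/(T_{j+1}-R)$ maps $\Omega_{j+1}$ into $\Omega_j'$, because $(1-\alpha)R+\alpha T_{j+1}=T_j$. If $F$ is the number of failures at $j_0,\dots,k$, it follows that
\[
V(\Omega_k')\le e^{-F/6}\Big(\frac{T_k-R}{T_{j_0}-R}\Big)^dV(\Omega_{j_0})
\le e^{-F/6}\Big(\frac{2T_k}{T_{j_0}}\Big)^dV(\Omega_{j_0}).
\]
On the other hand, $\Omega_{j_0}$ contains $\bar b$ and has diameter at most $2T_{j_0}$. The homothety with centre $\bar b$ and ratio $\sigma_k/(6HT_{j_0})<1$ maps it into $\Omega_{j_0}\cap\BB(\bar b,\sigma_k/(3H))\subset\Omega'_k$. Hence
\[
V(\Omega_k')\ge\Big(\frac{\sigma_k}{6HT_{j_0}}\Big)^dV(\Omega_{j_0}).
\]
Together these give $F\le6d\log(12/\sigma_k^2)\le15d+k/2$. Since $\Lambda_b\ge2$, the number $s$ of successes satisfies
\[
s\ge k-j_0+1-F\ge k/2-70d\log\Lambda_b\ge k/4.
\]
Their indices add up to at least $s^2/2$, so $\Delta_k/\Delta_0\le e^{-s^2/(48d)}\le e^{-k^2/(768d)}$.
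\end{proof}

\subsubsection{The convergence theorems}

\begin{theorem}\label{main}
For all continuous data and every $\bar x\in C$, Algorithm~R satisfies
\begin{align}
\Psi(x^k)-\Psi(\bar x)&\le\Psi(x^0)\exp\Big(-\frac{k^2}{768d}\Big)&&\text{if }k\ge280\,d\log\Lambda_b,\label{r1}\\
\Psi(x^k)-\Psi(\bar x)&\le\Psi(x^0)\exp\Big(-\frac{k\log k+k^2/d}{6000}\Big)&&\text{if }k\ge400\Lambda^4.\label{r2}
\end{align}
In all cases $\Psi(x^k)\to E$. If $S^*\ne\emptyset$, the sequence $(x^k)$ converges to a point of $S^*$.
\end{theorem}

\begin{proof}
If $\bar x\notin L(u_k)$, the left-hand sides are negative. Otherwise they are at most $\Delta_k$, and \eqref{r1} is Proposition~\ref{two}.

Let $k\ge400\Lambda^4$. If also $k\ge280d\log\Lambda$, then \eqref{r2} follows from the geometric mean of the bounds in Propositions~\ref{one} and~\ref{two}. If not, then $k^2/d\le280k\log\Lambda\le70k\log k$. In that case Proposition~\ref{one} suffices, since $80\cdot71<6000$.

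As $\bar x$ is arbitrary, $\Psi(x^k)\to E$. If $S^*\neq\emptyset$, then by \eqref{fejer} the distance from $x^k$ to each point of $S^*$ is nonincreasing. Thus $(x^k)$ has a cluster point $x^*$, which lies in $S^*$ by continuity of $\Psi$. The same monotonicity gives $x^k\to x^*$.
\end{proof}

Taking $\bar x\in S^*$ gives \eqref{rate}. It also shows that the excess error is at most $\eps\Psi(x^0)$ after
\[
O\big(d\log\Lambda_b+\sqrt{d\log(1/\eps)}\big)
\]
subproblems, with an absolute implied constant. The algorithm becomes faster, without modification, when the data have more structure.

\begin{theorem}\label{fast}
Suppose that $S^*\ne\emptyset$, and that for some $K>0$ and $\gamma\in(0,1]$,
\begin{equation}\label{eb}
\dist(x^k,S^*)\le K(\Psi(x^k)-E)^\gamma\quad\text{for all }k.
\end{equation}
Let $x^*=\lim x^k$. Then there is $\alpha>0$ such that, for all large $k$,
\[
\max\{\Psi(x^k)-E,\ \|x^k-x^*\|\}\le\exp\big(-\alpha(1+\gamma/8)^{k/4}\big).
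\]
Given $S^*\ne\emptyset$, condition \eqref{eb} holds with $\gamma=1$ if $I$ is finite, and with some $\gamma$ if the graphs of $f$, $g$ and $h$ are subanalytic.
\end{theorem}

\begin{proof}
We may assume that the algorithm does not stop. Put $Z_k=\log(1/\Delta_k)$ and $y_k=\log(1/\rho_k)$. The sequence $Z_k$ is nondecreasing, and $Z_k\ge k$ eventually by Proposition~\ref{one}. We again consider only the calls in Step~1.

If the call at $k$ fails with test level $\lambda$, then $S^*\subset L(\lambda)$. By \eqref{far} and \eqref{eb}, $\rho_k\le3HK\Delta_{k-1}^\gamma$. Thus every sufficiently late failure satisfies
\begin{equation}\label{late}
y_k\ge\gamma Z_{k-1}/2\ge\tfrac14\log(k+2),
\end{equation}
and is therefore uncapped. Discard the finitely many iterations before these statements apply. From then on a success doubles $y$ and a failure halves it. Since $y_k\ge y_1>0$, at least $k/2-O(1)$ of the first $k$ calls succeed.

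Call a success at $j$ \emph{large} if $y_j>\gamma Z_{j-1}/8$, and \emph{small} otherwise. A large success gives $Z_j\ge(1+\gamma/8)Z_{j-1}$. After a small success at $j$ we have $y_i\ge2y_j$ for all $i>j$. Indeed, $y_{j+1}=2y_j$, successes increase $y$, and by \eqref{late} a failure at $i>j$ leaves $y_{i+1}\ge\gamma Z_{j-1}/4\ge2y_j$. Hence $y$ at least doubles from one small success to the next, and $Z_{j-1}\ge y_j$ at each of them.

One of the two kinds of success occurs at least $k/4-O(1)$ times up to $k$. In either case $Z_k\ge\alpha'(1+\gamma/8)^{k/4}$ for some $\alpha'>0$ and all large $k$. By \eqref{fejer}, $\|x^k-x^*\|\le2\dist(x^k,S^*)\le2K\Delta_k^\gamma$. This proves the rate.

It remains to verify \eqref{eb}. Let $C'$ be the intersection of $C$ with a closed ball containing the iterates. If $I$ is finite, $S^*$ is defined by the finitely many linear inequalities $q_b(t)\ge1$ and $\pm(fq_b-p_a)(t)\le Eq_b(t)$. A point $x\in C'$ violates them by at most $H\|b\|(\Psi(x)-E)$. By Hoffman's theorem \cite{Ho}, the distance to the solution set of a consistent finite linear system is at most a constant times the largest violation. This gives \eqref{eb} with $\gamma=1$.

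Compact subanalytic sets are globally subanalytic, and that class is closed under first-order definitions \cite{DM}. So in the subanalytic case $\Psi-E$ and $\dist(\cdot,S^*)$ are continuous subanalytic functions on the compact set $C'$, with the same zeros. For such a pair, the \L ojasiewicz inequality \cite[Theorem~6.4]{BM} bounds the second by a constant times a positive power of the first. This is \eqref{eb}.
\end{proof}

Theorem~\ref{fast} covers, for instance, approximation of $|t|$, $\sqrt{|t|}$ and $|\sin t|$ on $[-1,1]$ by ratios of polynomials of any fixed degrees. These are among the test functions of \cite{DSU}.

\section{A lower bound for general algorithms}\label{sec:lower}

We now show that \eqref{rate} is optimal for continuous data. The method knows $I$, $g$ and $h$, and learns about $f$ through queries.

\begin{definition}\label{oracle}
A \emph{query} is a triple $(\lambda,w,\hat t)$, where $\lambda\in\RR$, $\hat t\in I$, and either $w\equiv1$ or $w=q_c>0$ on $I$. A point $t\in I$ is \emph{active} if it attains the maximum in \eqref{model} for at least one $x$ with $q_b>0$ on $I$. The \emph{answer} consists of the set of all active points, the values of $f$ on that set, and $f(\hat t)$. A \emph{method} is a deterministic rule that, given the first $N$ answers, chooses an output $x^N\in C$ and the next query.
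\end{definition}

One answer determines $M_{\lambda,w}$ and its subdifferential wherever $q_b>0$, and by continuity its values wherever $q_b\ge0$. So one query suffices for a bisection test, a projection onto $L(\lambda)$ or a differential correction step, with any added constraints or proximal terms that do not involve $f$. The queries with $w=q_b$ and levels $0$ and $\Psi(x)$ give $\Psi(x)$ and its Clarke subdifferential, which is the information used in \cite{DSU}. Algorithm~R uses one initial query and at most five per iteration.

\subsection{Construction of the function}

Let $n=m\ge1$, and let $e_0,\dots,e_m$ be the standard basis of $\RR^d$. Take
\begin{equation}\label{data}
I=\{t=(\tau,\eta)\in\RR^d\times\RR^d:\|\tau\|\le1,\ \|\eta-2e_0\|\le1\},\qquad g(t)=\tau,\quad h(t)=\eta.
\end{equation}
Then $H=3$ and $x^0=(0,e_0)\in C$. Also, $q_c>0$ on $I$ exactly when $\|c\|<2c_0$. Define
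\[
r_k=4^{-\lceil k/m\rceil}(k+2)^{-3},\qquad \eps_0=\tfrac12,\qquad \eps_k=\frac{r_k^2\,\eps_{k-1}}{600}.
\]
We construct levels $\mu_k$, functions $f_k$, boxes $X_k$ and $Y_k$, and windows
\[
U_k=\{\tau:\|\tau\|\le\eps_k\}\times Y_k.
\]
After the $k$th query, the function will be changed only inside $U_k$. We start from $\mu_0=2$, $f_0=0$ and
\[
X_0=\{1\}\times\prod_{i=1}^m\Big[-\frac1{2i},\frac1{2i}\Big],\qquad
Y_0=2e_0+\prod_{i=0}^m\Big[-\frac1{2(i+1)},\frac1{2(i+1)}\Big].
\]
Since $\sum_{i\ge1}(2i)^{-2}=\pi^2/24$, the window $U_0$ lies in the interior of $I$. Likewise, each $b\in X_0$ has $\|b\|\le4/3$, and so $q_b\ge2/3$ on $I$. The function $\phi_b(t)=\langle b,\tau\rangle/\langle b,\eta\rangle$ therefore satisfies $|\phi_b(t)|\le2\|\tau\|$.

Let the $k$th query be $(\lambda,w,\hat t)$ with $\hat t=(\hat\tau,\hat\eta)$. Let $i\in\{1,\dots,m\}$ be congruent to $k$ modulo $m$, so that $i\le k$.

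\begin{enumerate}
\item Choose $\mu_k\in\{\mu_{k-1},\mu_{k-1}+2\eps_{k-1}\}$ with $|\mu_k-\lambda|\ge\eps_{k-1}$.

\item Put $\xi=c_i/c_0$ if $w=q_c$, and $\xi=0$ if $w\equiv1$. The $i$th side of $X_{k-1}$ has length $4^{1-\lceil k/m\rceil}/i$. Form $X_k$ by keeping an end quarter of this side that is farthest from $\xi$. For a suitable sign, the vector $v=\pm(e_i-\xi e_0)$ satisfies
\begin{equation}\label{v}
\|v\|\le2,\qquad\langle v,b\rangle\ge r_k\quad\text{for all }b\in X_k.
\end{equation}
The weight $w$ does not depend on $\tau$, and does not change when $\eta$ moves along $v$.

\item Keep a half of the $i$th side of $Y_{k-1}$ whose interior does not contain $\hat\eta_i$. Contract the resulting box about its centre by the factor $(k+1)/(k+2)$, and call it $Y_k$. Then $\hat t\notin U_k$. In coordinates $0$ and $i$, the half-widths of $Y_k$ are at least $2^{-\lceil k/m\rceil}(k+2)^{-2}$, so the contraction leaves a margin larger than $2r_k$. Hence
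\[
Y_k'=Y_k\cup(Y_k+r_kv)\cup(Y_k-r_kv)\subset\operatorname{int}Y_{k-1}.
\]

\item Choose a continuous $\chi_k:I\to[0,1]$ that vanishes outside $U_{k-1}$ and equals $1$ on $\{\|\tau\|\le\eps_{k-1}/2\}\times Y_k'$. Set
\[
f_k=\max\Big\{f_{k-1},\ \chi_k\cdot\big(\mu_k+\min_{b\in X_k}\phi_b\big)\Big\},
\]
and answer the query as if the function were $f_k$.
\end{enumerate}

\begin{lemma}\label{limit}
The functions $f_k$ increase to a continuous function $f$. For every $k$,
\begin{equation}\label{window}
f=f_k\ \text{ on }I\setminus U_k,\qquad 0<\mu_k-2\eps_k\le f_k\le f\le\mu_k+5\eps_k\ \text{ on }U_k\quad(k\ge1).
\end{equation}
For this $f$ we have $E\le\mu_k+3\eps_k$, $S^*\ne\emptyset$, $\dist(x^0,S^*)\le4$ and $\Psi(x^0)\le5$.
\end{lemma}

\begin{proof}
The levels $\mu_k$ increase to a limit $\mu\le\mu_k+2\sum_{j\ge k}\eps_j\le\mu_k+3\eps_k$. Choose $b^*\in\bigcap_kX_k$. Since $\mu_k+\phi_b\ge0$ for $b\in X_0$, we have $0\le f_k\le\mu+\phi_{b^*}$ on $I$. So the limit $f$ exists, and $f\le\mu_k+5\eps_k$ on $U_k$ for all $k\ge0$.

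For $k\ge1$ we have $\chi_k=1$ on $U_k$, which gives the lower bound in \eqref{window}. All later cut-off functions vanish outside $U_k$. This proves \eqref{window}, and hence $\|f-f_k\|_\infty\le7\eps_k$. Thus $f$ is continuous. It vanishes outside $U_0$, so $\Psi(x^0)=\max f\le\mu_0+5\eps_0\le5$.

Choose $\eta^*\in\bigcap_kY_k$. At $(0,\eta^*)$ every numerator vanishes and $f=\mu$, so $E\ge\mu$. The point $x^*=\frac32(b^*,b^*)$ lies in $C$ and represents $\phi_{b^*}$. As $-2\le f-\phi_{b^*}\le\mu$ and $\mu\ge2$, we get $\Psi(x^*)=E=\mu$. Finally, $\|x^*-x^0\|\le2\sqrt2+1<4$.
\end{proof}

The next lemma shows that the window $U_k$ is invisible to the $k$th query. Each constraint inside it is dominated by a convex combination of two constraints that are already present.

\begin{lemma}\label{hidden}
The answer given to the $k$th query $(\lambda,w,\hat t)$ is correct for $f$. Moreover, for $t\in U_k$ and every $x$ with $q_b>0$ on $I$,
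\begin{equation}\label{dom}
M_{\lambda,w}(x)\ge\frac{(\mu_k+6\eps_k-\lambda)q_b(t)-p_a(t)}{w(t)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde f$ be either $f_k$ or $f$. We prove \eqref{dom} for the linearised deviation of $\tilde f$. Put $\zeta=\eps_{k-1}/20$ and $\theta=\zeta/(\mu_k-\lambda)$, so that $|\theta|\le1/20$ and $\eps_k=\zeta r_k^2/30$. Given $t=(\tau,\eta)\in U_k$, define $t_\pm=(\tau_\pm,\eta_\pm)$ by
\[
\beta_\pm=\frac{6\eps_k\mp\zeta}{1\pm\theta},\qquad
z=\tau-6\eps_k\eta+\zeta r_kv,\qquad
\eta_\pm=\eta\pm r_kv,\qquad
\tau_\pm=\beta_\pm\eta_\pm+z.
\]
We have $|\beta_\pm|\le2\zeta$, $\|\eta_\pm\|\le3$ and $\|z\|\le19\eps_k+2\zeta r_k\le\zeta$. Thus $\|\tau_\pm\|\le7\zeta\le\eps_{k-1}/2$, and $\chi_k(t_\pm)=1$. For $b'\in X_k$, \eqref{v} gives
\[
\langle z,b'\rangle\ge\zeta r_k^2-\tfrac43\cdot19\eps_k\ge0.
\]
Hence $\phi_{b'}(t_\pm)\ge\beta_\pm$, and so $\tilde f(t_\pm)\ge\mu_k+\beta_\pm$.

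The numbers $\theta_\pm=(1\pm\theta)/2$ are positive and add up to $1$. Direct substitution shows that
\[
\theta_\pm(\mu_k+\beta_\pm-\lambda)=\tfrac12(\mu_k+6\eps_k-\lambda),\qquad
\theta_+\tau_++\theta_-\tau_-=\tau.
\]
Also $\eta_++\eta_-=2\eta$ and $w(t_\pm)=w(t)$. The right-hand side of \eqref{dom} therefore equals
\[
\sum_\pm\theta_\pm\frac{(\mu_k+\beta_\pm-\lambda)q_b(t_\pm)-p_a(t_\pm)}{w(t_\pm)}.
\]
Each of these two fractions is at most $M_{\lambda,w}(x)$, which proves \eqref{dom}.

We now show that $t$ is not active for $\tilde f$, by treating the two signs in $|\tilde fq_b-p_a|$. By \eqref{window}, $\tilde f(t)<\mu_k+6\eps_k$. So \eqref{dom} shows that the sign $\tilde fq_b-p_a$ does not attain the maximum at $t$. For the other sign, choose $t'=(\tau',\eta)$ with $\|\tau'\|=1$ and $\langle a,\tau'\rangle=\|a\|$. Since $\tilde f(t)>0=\tilde f(t')$,
\[
p_a(t)-\tilde f(t)q_b(t)<\|a\|=|\tilde f(t')q_b(t')-p_a(t')|.
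\]
As $q_b$ and $w$ take the same values at $t$ and $t'$, this sign does not attain the maximum either.

Thus, for both $f_k$ and $f$, all active points lie in $I\setminus U_k$, and so does $\hat t$. The two functions agree on that set, so they give the same answer.
\end{proof}

\subsection{Optimality of the rate}

\begin{theorem}\label{lower}
There is an absolute constant $A$ with the following property. For every $m\ge1$ and every method for the data \eqref{data}, there is a continuous $f$ with $S^*\ne\emptyset$, $H\dist(x^0,S^*)\le12$ and $\Psi(x^0)\le5$ such that
\[
\Psi(x^N)-E\ge\exp\Big(-A\Big(N\log(N+1)+\frac{N^2}{d}\Big)\Big)\qquad\text{for all }N\ge1.
\]
The same holds on $I=[-1,1]$ for suitable fixed continuous basis functions.
\end{theorem}

\begin{proof}
Extend the method arbitrarily to all sequences of answers. After its $N$th query and its output $x^N=(a^N,b^N)$, insert an extra query with $\lambda=0$, $w=q_{b^N}$ and any $\hat t$, and discard the answer. Apply the construction to this sequence of queries. By Lemma~\ref{hidden}, the resulting run is the true run of the method on $f$.

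The extra query for $x^N$ has number $k=2N$. Take $t\in U_k$ with $\tau=0$ in \eqref{dom}. Together with Lemma~\ref{limit}, this gives
\[
\Psi(x^N)=M_{0,q_{b^N}}(x^N)\ge\mu_k+6\eps_k\ge E+3\eps_k.
\]
The bound follows, because $m\ge d/2$ and
\[
\log\frac1{\eps_k}=\log2+\sum_{j=1}^k\Big(\log600+6\log(j+2)+\lceil j/m\rceil\log16\Big)
=O\Big(k\log(k+1)+\frac{k^2}m\Big).
\]

For the last assertion, compose $f$, $g$ and $h$ with a continuous surjection from $[-1,1]$ onto the convex body in \eqref{data}. This leaves $C$, $H$, $\Psi$ and the linearised deviations unchanged. The new active sets are the preimages of the old ones, so each new query can be answered by one old query.
\end{proof}

\begin{corollary}
Fix $d\ge2$, and consider all problems \eqref{problem} with a given $x^0\in C$ such that $H\dist(x^0,S^*)\le12$ and $\Psi(x^0)\le5$. For $\eps$ below an absolute constant, the least number of queries that guarantees $\Psi(x^N)-E\le\eps$ is
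\[
\Theta\left(\min\left\{\frac{\log(1/\eps)}{\log\log(1/\eps)},\ \sqrt{d\log(1/\eps)}\right\}\right),
\]
with absolute implied constants. Algorithm~R attains this order.
\end{corollary}

\begin{proof}
Apply \eqref{r2} with a nearest solution $\bar x$, so that $\Lambda\le14$, and recall that $k$ iterations use at most $5k+1$ queries. Theorem~\ref{lower} gives the converse. It remains to note that, for large $\ell$, the least $N$ with $N\log(N+1)+N^2/d\ge\ell$ has order $\min\{\ell/\log\ell,\sqrt{d\ell}\}$.
\end{proof}

\section{Conclusion}\label{sec:end}

Algorithm~R has the convergence property stated in \cite{DSU}, on compact domains of any dimension, together with the rate $\exp(-\Omega(k\log k+k^2/d))$. For continuous data this rate is optimal, up to the constant in the exponent, among the methods of Definition~\ref{oracle}. For discrete or subanalytic data, the existence of a best approximation already implies doubly exponential convergence.

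The lower bound concerns deterministic methods and the basis functions of Section~\ref{sec:lower}. We do not know whether it persists for randomised methods, or for ratios of univariate polynomials. The practical performance of the algorithm remains to be tested.

\begin{thebibliography}{99}\small
\bibitem{Ab} J. Abbott, Quadratic interval refinement for real roots, \emph{ACM Commun. Comput. Algebra} 48 (2014), 3--12.
\bibitem{BPR} I. Barrodale, M. J. D. Powell and F. D. K. Roberts, The differential correction algorithm for rational $\ell_\infty$-approximation, \emph{SIAM J. Numer. Anal.} 9 (1972), 493--504.
\bibitem{BM} E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, \emph{Publ. Math. IH\'ES} 67 (1988), 5--42.
\bibitem{BC} J. Borde and J.-P. Crouzeix, Convergence of a Dinkelbach-type algorithm in generalized fractional programming, \emph{Z. Oper. Res.} 31 (1987), A31--A54.
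\bibitem{CL64} E. W. Cheney and H. L. Loeb, Generalized rational approximation, \emph{J. SIAM Ser. B Numer. Anal.} 1 (1964), 11--25.
\bibitem{CP} E. W. Cheney and M. J. D. Powell, The differential correction algorithm for generalized rational functions, \emph{Constr. Approx.} 3 (1987), 249--256.
\bibitem{DPSU} R. D\'iaz Mill\'an, V. Peiris, N. Sukhorukova and J. Ugon, Multivariate approximation by polynomial and generalised rational functions, arXiv:2101.11786.
\bibitem{DSU} R. D\'iaz Mill\'an, N. Sukhorukova and J. Ugon, An algorithm for best generalised rational approximation of continuous functions, arXiv:2011.02721.
\bibitem{DM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996), 497--540.
\bibitem{G1} M. Gugat, An algorithm for Chebyshev approximation by rationals with constrained denominators, \emph{Constr. Approx.} 12 (1996), 197--221.
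\bibitem{G2} M. Gugat, The Newton differential correction algorithm for rational Chebyshev approximation with constrained denominators, \emph{Numer. Algorithms} 13 (1996), 107--122.
\bibitem{G3} M. Gugat, A fast algorithm for a class of generalized fractional programs, \emph{Management Sci.} 42 (1996), 1493--1499.
\bibitem{HZ} R. Hettich and P. Zencke, An algorithm for general restricted rational Chebyshev approximation, \emph{SIAM J. Numer. Anal.} 27 (1990), 1024--1033.
\bibitem{Ho} A. J. Hoffman, On approximate solutions of systems of linear inequalities, \emph{J. Res. Nat. Bur. Standards} 49 (1952), 263--265.
\bibitem{Kh} L. G. Khachiyan, An inequality for the volume of inscribed ellipsoids, \emph{Discrete Comput. Geom.} 5 (1990), 219--222.
\bibitem{Root} Minimax-optimal root finding for monotone concave functions, preprint, arXiv:2612.46638.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
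\bibitem{TKE} S. P. Tarasov, L. G. Khachiyan and I. I. Erlikh, The method of inscribed ellipsoids, \emph{Soviet Math. Dokl.} 37 (1988), 226--230.
\end{thebibliography}

\end{document}
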